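\documentclass[conference]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{con}{Conjecture}

\newcommand{\E}{\mathbb{E}}
\newcommand{\sym}{\mathsf{sym}}

\title{A Chord Proof that the Balanced Courtade-Kumar and Symmetrized Li-M\'edard Conjectures are Equivalent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Barnes and \"Ozg\"ur proved that, for balanced Boolean functions, the Courtade-Kumar conjecture is equivalent to a symmetrized form of the Li-M\'edard conjecture on the $L^\alpha$ norms of $T_pf$, $1\leq\alpha\leq2$, and that the unsymmetrized forms of the two conjectures are equivalent as well. We give a short proof of both theorems, for each dimension and each crossover probability $0<p<\frac12$. It uses only Taylor's formula and the position of a concave function relative to one of its chords. No zeros are counted, and neither theorem requires Fourier analysis.
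\end{abstract}

\section{Introduction}
Fix $n\geq1$ and $0<p<\frac12$. Draw $X$ uniformly from $\{0,1\}^n$, and obtain $Y$ by flipping each bit of $X$ independently with probability $p$. Courtade and Kumar \cite{ck} conjectured that every $f:\{0,1\}^n\to\{0,1\}$ satisfies
\begin{equation}\label{eq:ck}
I(f(Y);X)\leq\log2-h(p) \; ,
\end{equation}
where $h(t)=-t\log t-(1-t)\log(1-t)$ and logarithms are natural. Equality holds for a \emph{dictatorship} $f_0(y)=y_i$.

Call $f$ \emph{balanced} if $\E f(Y)=\frac12$, and write
\begin{align*}
T_pf(x)&=\mathbb{P}(f(Y)=1\,|\,X=x) \; ,\\
N_\alpha(f)&=\sum_{x\in\{0,1\}^n}(T_pf(x))^\alpha \; ,\\
N^\sym_\alpha(f)&=N_\alpha(f)+N_\alpha(1-f) \; .
\end{align*}
Li and M\'edard \cite{lm} conjectured that $f_0$ maximizes $N_\alpha$ among balanced functions for $1\leq\alpha\leq2$, and observed that this would give \eqref{eq:ck} in the balanced case. Barnes and \"Ozg\"ur \cite{bo} found the converse: the balanced case of \eqref{eq:ck} is equivalent to the optimality of $f_0$ for $N_\alpha^\sym$, and an unsymmetrized version of it is equivalent to the optimality of $f_0$ for $N_\alpha$. These equivalences are our subject.

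The conjectures themselves were settled in 2026. Proofs of \eqref{eq:ck} appear in the preprints \cite{chen,kt,mb,ks,oai}, and a proof of the Li-M\'edard conjecture appears in \cite{yu78}. We use none of these results, and we keep the customary name ``conjecture'' for the statements involved.

We know of two earlier ways to prove the equivalences. The argument in \cite{bo} treats $N_\alpha(f)-N_\alpha(f_0)$ as an exponential sum in $\alpha$. It bounds the number of zeros by Laguerre's rule of signs, and then locates the zeros, case by case, from the behavior at infinity and a Fourier estimate at $\alpha=2$. A shorter route, and the work closest to ours, is Ky's two-contact interpolation \cite[Theorem 4.1 and Lemma 4.3]{ky}. There one solves two moment equations so that a combination of $1$, $t$, $t\log t$ and $t^2$ is tangent to $t^\alpha$ at both $p$ and $1-p$. One then counts the sign changes of the second derivative of the remainder to show that the remainder has constant sign. The Fourier estimate is again needed, this time for the $t^2$ term.

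Our proof makes two changes. First, we compare $t^\alpha$ with $t\log t$ and $(1-t)\log(1-t)$. The hypothesis applies to $1-f$ as well as to $f$, so it controls both of these functions, and the Fourier estimate drops out. Second, we do not construct a doubly tangent majorant. Taylor's formula writes all the relevant differences as integrals against one function $D$, which is negative only on an interval. The chord of the concave function $s^{\alpha-1}(1-s)$ over that interval then gives the result, with coefficients that are visibly nonnegative.

The tools are classical. The function $D$ is the standard test for the convex order \cite{ss}. Subtracting an interpolant at the points where a kernel changes sign is the idea behind the cut criteria of Karlin and Novikoff \cite{kn}; see \cite{ent} for a more recent use. Majorization was applied to $T_pf$ by Yu \cite{yuloc}, and Fourier-free comparisons between two symmetric entropies are also known, for instance \cite[Lemma 3.8]{jmw}. Our Lemma \ref{lem} could be extracted from Ky's general theorem by applying it to our pair of functions, and that theorem gives more, namely coefficients that do not depend on $f$. The contribution here is the choice of the pair and the short direct proof.

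\section{Main Results}
We number the four statements as in \cite{bo}. In each of them, $f$ ranges over the balanced Boolean functions on $\{0,1\}^n$. Put
$$\eta(t)=t\log t \; ,\qquad \bar\eta(t)=(1-t)\log(1-t) \; .$$

\begin{con}[unsymmetrized Courtade-Kumar]\label{con1}
$$\sum_{x}\eta(T_pf(x))\leq\sum_{x}\eta(T_pf_0(x)) \; .$$
\end{con}
\begin{con}[balanced Courtade-Kumar]\label{con2}
$$I(f(Y);X)\leq\log2-h(p) \; .$$
\end{con}
\begin{con}[Li-M\'edard]\label{con3}
$$N_\alpha(f)\leq N_\alpha(f_0)\quad\text{for all }\alpha\in[1,2] \; .$$
\end{con}
\begin{con}[symmetrized Li-M\'edard]\label{con4}
$$N^\sym_\alpha(f)\leq N^\sym_\alpha(f_0)\quad\text{for all }\alpha\in[1,2] \; .$$
\end{con}

\begin{thm}[\cite{bo}]\label{thm1}
For each $n\geq1$ and $0<p<\frac12$, Conjectures \ref{con1} and \ref{con3} are equivalent.
\end{thm}
\begin{thm}[\cite{bo}]\label{thm2}
For each $n\geq1$ and $0<p<\frac12$, Conjectures \ref{con2} and \ref{con4} are equivalent.
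\end{thm}

The proof establishes Theorem \ref{thm2} for each balanced $f$ separately, and Theorem \ref{thm1} for each pair $\{f,1-f\}$ separately. The argument of \cite{bo} also gives Theorem \ref{thm1} for $f$ without reference to $1-f$. That refinement is not needed for either theorem, but the appendix recovers it from the same chord argument and the usual variance bound.

\section{Proof of Theorems \ref{thm1} and \ref{thm2}}
Call a random variable $U$ \emph{admissible} if it takes finitely many values, all in $(0,1)$, and $\E U=\frac12$. Let $V$ be uniform on $\{p,1-p\}$, which is the law of $T_pf_0(X)$, and set
$$\Delta_U(\phi)=\E\phi(U)-\E\phi(V) \; .$$
For balanced $f$, let $U_f=T_pf(X)$, and let $S_f$ equal $U_f$ or $1-U_f$ according to an independent fair coin. Both are admissible, and $U_{1-f}=1-U_f$. Since $I(f(Y);X)=\log2-\E h(U_f)$, we have
\begin{align}
\textstyle\sum_x\big[\eta(T_pf(x))-\eta(T_pf_0(x))\big]&=2^n\Delta_{U_f}(\eta) \; ,\label{eq:d1}\\
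I(f(Y);X)-(\log2-h(p))&=2\Delta_{S_f}(\eta) \; ,\label{eq:d2}\\
N_\alpha(f)-N_\alpha(f_0)&=2^n\Delta_{U_f}(t^\alpha) \; ,\label{eq:d3}\\
N^\sym_\alpha(f)-N^\sym_\alpha(f_0)&=2^{n+1}\Delta_{S_f}(t^\alpha) \; .\label{eq:d4}
\end{align}
The four conjectures say that these four quantities are nonpositive. The last two vanish at $\alpha=1$.

\subsection{Conjecture \ref{con3} $\implies$ Conjecture \ref{con1} and Conjecture \ref{con4} $\implies$ Conjecture \ref{con2}}\label{sec:easy}
This direction is the differentiation argument of \cite{lm,bo}. For admissible $U$, the function $\alpha\mapsto\Delta_U(t^\alpha)$ vanishes at $\alpha=1$, where its derivative is $\Delta_U(\eta)$. If the function is nonpositive on $[1,2]$, then $\Delta_U(\eta)\leq0$. Take $U=U_f$ for the first implication and $U=S_f$ for the second.

\subsection{Conjecture \ref{con1} $\implies$ Conjecture \ref{con3} and Conjecture \ref{con2} $\implies$ Conjecture \ref{con4}}
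Both implications come from one inequality.

\begin{lem}\label{lem}
For every admissible $U$ and every $1<\alpha\leq2$, there are $a,b\geq0$, depending on $U$, $p$ and $\alpha$, such that
\begin{equation}\label{eq:main}
\frac{\Delta_U(t^\alpha)}{\alpha(\alpha-1)}\leq a\,\Delta_U(\eta)+b\,\Delta_U(\bar\eta) \; .
\end{equation}
\end{lem}

\begin{proof}
Write $z_+=\max\{z,0\}$ and
$$D(s)=\E(s-U)_+-\E(s-V)_+ \; .$$
Let $m<1$ be the largest value taken by $U$ or $V$. The function $D$ vanishes near $0$, and it vanishes on $[m,1]$ because $\E U=\E V$. For $\phi\in C^2(0,1)$ and $0<t\leq m$, Taylor's formula reads
$$\phi(t)=\phi(m)+\phi'(m)(t-m)+\int_0^m(s-t)_+\,\phi''(s)\,ds \; .$$
The affine part has the same mean under $U$ and $V$, so
\begin{equation}\label{eq:taylor}
\Delta_U(\phi)=\int_0^1\phi''(s)D(s)\,ds \; .
\end{equation}

Next we show that $J=\{s\in[0,1]:D(s)<0\}$ is an interval. We have
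\begin{align*}
\E(s-V)_+&=\max\left\{0,\;s-\tfrac12,\;\tfrac{s-p}{2}\right\} \; ,\\
\E(s-U)_+&\geq\max\left\{0,\;s-\tfrac12\right\} \; .
\end{align*}
Thus $D(s)<0$ exactly when the convex function $\E(s-U)_+-\frac{s-p}{2}$ is negative. Hence $J$ is empty or is an open interval $(u,v)\subseteq(0,1)$.

Finally, $w(s)=s^{\alpha-1}-s^\alpha$ is concave on $[0,1]$, and $0\leq w\leq1$. Let
$$\ell(s)=a(1-s)+bs$$
be the line that agrees with $w$ at $u$ and $v$, or let $\ell\equiv1$ if $J$ is empty. Then $w\geq\ell$ on $J$, and $w\leq\ell$ on the rest of $[0,1]$. In particular $a=\ell(0)\geq0$ and $b=\ell(1)\geq0$, and
$$w(s)D(s)\leq\ell(s)D(s)\qquad\text{for all }s\in[0,1] \; .$$
Dividing by $s(1-s)$ gives
$$s^{\alpha-2}D(s)\leq\left(\frac as+\frac b{1-s}\right)D(s) \; .$$
Since $\eta''(s)=1/s$ and $\bar\eta''(s)=1/(1-s)$, integrating and applying \eqref{eq:taylor} yields \eqref{eq:main}.
\end{proof}

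Assume Conjecture \ref{con1}, and let $f$ be balanced. Then $1-f$ is balanced too, so \eqref{eq:d1} gives
$$\Delta_{U_f}(\eta)\leq0\quad\text{and}\quad\Delta_{U_f}(\bar\eta)=\Delta_{U_{1-f}}(\eta)\leq0 \; .$$
By Lemma \ref{lem} and \eqref{eq:d3}, Conjecture \ref{con3} holds for $f$.

Now assume that Conjecture \ref{con2} holds for $f$. The laws of $S_f$ and $V$ are invariant under $t\mapsto1-t$, so \eqref{eq:d2} gives
$$\Delta_{S_f}(\bar\eta)=\Delta_{S_f}(\eta)\leq0 \; .$$
By Lemma \ref{lem} and \eqref{eq:d4}, Conjecture \ref{con4} holds for $f$. Together with Section \ref{sec:easy}, this proves both theorems. \hfill$\qed$

\section{An Example $D(s)$}
To illustrate the proof, take $f$ to be the majority of three bits, the example considered in \cite{bo}, and let $p=\frac14$. Then $U_f$ equals $\frac5{32},\frac{11}{32},\frac{21}{32},\frac{27}{32}$ with probabilities $\frac18,\frac38,\frac38,\frac18$. The function $D$ is symmetric about $\frac12$ and is linear between the following points.
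\begin{center}
\begin{tabular}{c|cccccc}
$32s$ & $0$ & $5$ & $8$ & $9$ & $11$ & $16$\\ \hline
$256D(s)$ & $0$ & $0$ & $3$ & $0$ & $-6$ & $-6$
\end{tabular}
\end{center}
Thus $D$ takes both signs, and $J=(\frac9{32},\frac{23}{32})$. For $\alpha=2$, the chord of $w(s)=s(1-s)$ over $J$ is horizontal, with $a=b=\frac{207}{1024}$. Inequality \eqref{eq:main} becomes
$$\Delta_{U_f}(t^2)\leq\tfrac{207}{512}\left(h(\tfrac14)-\E h(U_f)\right) \; .$$
The left side is $-\frac{15}{1024}\approx-0.0146$, and the right side is approximately $-0.0116$.

\section{Appendix}
Here we record the version of Theorem \ref{thm1} in which nothing is assumed about $1-f$. This is the only place where Fourier analysis appears.

\begin{prop}
Let $0<p<\frac12$. A balanced $f$ satisfies the inequality of Conjecture \ref{con1} if and only if it satisfies those of Conjecture \ref{con3}.
\end{prop}

\begin{proof}
One direction is in Section \ref{sec:easy}. For the other, let $U=U_f$ and $1<\alpha\leq2$, and repeat the last step of the proof of Lemma \ref{lem} with $w(s)=s^{\alpha-1}$. This function is concave and increasing, with values in $[0,1]$, so its line $\ell(s)=c+ds$ has $c,d\geq0$. Dividing $wD\leq\ell D$ by $s$ and integrating gives
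$$\frac{\Delta_U(t^\alpha)}{\alpha(\alpha-1)}\leq c\,\Delta_U(\eta)+\frac d2\,\Delta_U(t^2) \; .$$
The orthonormal characters $(-1)^{k\cdot x}$, $k\in\{0,1\}^n$, are eigenfunctions of $T_p$ with eigenvalues $(1-2p)^{|k|}$, where $|k|$ is the Hamming weight. Hence
$$\operatorname{Var}U\leq(1-2p)^2\operatorname{Var}f(X)=\tfrac14(1-2p)^2=\operatorname{Var}V \; ,$$
that is, $\Delta_U(t^2)\leq0$. So $\Delta_U(\eta)\leq0$ implies $\Delta_U(t^\alpha)\leq0$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ck}
T.~A. Courtade and G.~R. Kumar, ``Which Boolean functions maximize mutual information on noisy inputs?'' \emph{IEEE Transactions on Information Theory}, vol.~60, no.~8, 2014.

\bibitem{lm}
J.~Li and M.~M\'edard, ``Boolean functions: noise stability, non-interactive correlation distillation, and mutual information,'' arXiv:1801.04462.

\bibitem{bo}
L.~P. Barnes and A.~\"Ozg\"ur, ``The Courtade-Kumar most informative Boolean function conjecture and a symmetrized Li-M\'edard conjecture are equivalent,'' arXiv:2004.01277, 2020.

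\bibitem{chen}
Z.~Chen, A.~Gohari, A.~Javanmard, H.~Lin, V.~Mirrokni, C.~Nair, and D.~P. Woodruff, ``A proof of the most informative Boolean function conjecture,'' arXiv:2609.24931, 2026.

\bibitem{kt}
V.~K. Ky and T.~Tran, ``Dictators are most informative,'' arXiv:2609.24184, 2026.

\bibitem{mb}
H.~Mahdavifar and A.~Beirami, ``The most informative bit and beyond: a proof of the Courtade--Kumar conjecture and multibit extensions,'' arXiv:2609.26444, 2026.

\bibitem{ks}
D.~Kramer and M.~Saglam, ``On the most informative Boolean function under noise,'' arXiv:2611.05430, 2026.

\bibitem{oai}
OpenAI, ``Sharp binary-information contraction on the discrete cube,'' preprint, github.com/openai/math, 2026.

\bibitem{yu78}
L.~Yu, ``Noise stability on the hypercube: order $7/8$,'' arXiv:2611.00868, 2026.

\bibitem{ky}
V.~K. Ky, ``Higher-order noise stability on the Boolean cube,'' arXiv:2612.24787, 2026.

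\bibitem{ss}
M.~Shaked and J.~G. Shanthikumar, \emph{Stochastic Orders}. Springer, 2007.

\bibitem{kn}
S.~Karlin and A.~Novikoff, ``Generalized convex inequalities,'' \emph{Pacific Journal of Mathematics}, vol.~13, no.~4, pp.~1251--1279, 1963.

\bibitem{ent}
A.~Eskenazis, P.~Nayar, and T.~Tkocz, ``Sharp comparison of moments and the log-concave moment problem,'' \emph{Advances in Mathematics}, vol.~334, 2018.

\bibitem{yuloc}
L.~Yu, ``Local optimality of dictator functions with applications to Courtade--Kumar and Li--M\'edard conjectures,'' arXiv:2410.10147, 2024.

\bibitem{jmw}
A.~Javanmard, V.~Mirrokni, and D.~P. Woodruff, ``A proof of the symmetric $q$-stability conjecture for Boolean functions on $[1/2,9]$,'' arXiv:2612.11578, 2026.

\end{thebibliography}

\end{document}
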